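# How much signal survives fusion in the Kendall interaction filter

Claude

*Autonomous unpublished manuscript*

The fused interaction filter of Chamlal, Benzmane and Ouaderhman adds Kendall scores over equal-quantile slicings of the response, so that its output should not depend on the slicing. We determine how far this aim can be met, in the worst case over laws with continuous margins. Suppose that some balanced slicing with $K\geqslant3$ slices gives a pair a score of at least $\delta$, where $\delta$ is below an absolute constant. If $\delta\leqslant cK^{-1/2}$, the scores of all equal-quantile slicings can vanish together. If $\delta\geqslant CK^{-1/2}$ and the fusion goes up to at least $3K$ slices, the least possible fused score has order $K\delta^2/\log(1/\delta)$. Over all fixed weighted averages of slicings, the best guarantee has order $\delta^2/\log(1/\delta)$. For sparse screening with $\delta=n^{-r}$, $\log p\asymp n^\eta$, $0<\eta<1$ and $K\leqslant(\log n)/3$, the original filter can fail for every $r>0$. Under a mild restriction on slice sizes, the best average screens surely exactly when $4r+\eta<1$, whereas $2r+\eta<1$ suffices for the maximum over slicings.

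Keywords: *interaction screening; slicing; fusion; Kendall's tau; lower bounds.*

2010 MSC: 62G10, 62H20, 62F07

## 1. Introduction

A screening method reduces a very large set of candidates to a short list. It has the sure screening property of Fan and Lv [1] if this list contains all the relevant candidates with probability tending to 1. For pairs of features and a categorical response, Anzarmou et al. [2] obtained this property for the Kendall interaction filter (KIF), which compares Kendall's tau within each class with the overall tau.

Chamlal et al. [3] extended KIF to a continuous response. Following [4, 5], they cut the response into $g$ equally likely slices and add the KIF scores over $g=3,\ldots,\lceil\log n\rceil$. The sum is their fused interaction filter (FIF), and its purpose is to remove the dependence on the slicing. However, their theorem assumes that the fused score is already large. The natural improvement would assume only what KIF needs, namely a large score for one balanced slicing, now unknown.

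Earlier work does not decide whether this improvement is possible. For the Kolmogorov filter, Mai and Zou [5, Lemma 1] show under a continuity assumption that all sufficiently fine slicings detect a dependent feature. Kendall's tau is quadratic in the distribution and behaves differently. Derumigny et al. [6, Appendix B] show by two examples that its constancy over a finite family of conditioning events neither implies nor follows from its pointwise constancy. We know of no earlier quantitative comparison between fused Kendall scores and the score of the best slicing.

We give this comparison up to absolute constants, for small signals and arbitrary laws with continuous margins. Theorem 1 shows that FIF, at any depth, can lose a $K$-slice signal of order $K^{-1/2}$ completely. It also gives the exact order retained above that level once the depth reaches $3K$. Theorem 2 finds the best guarantee over all fixed choices of slicings and weights. Theorem 3 turns both results into sure screening thresholds. The proofs adapt Smolyak's combination formula [7] and test functions of the kind used in hyperbolic cross approximation [8]. Continued fractions [9] let us apply the formula on the arithmetic set of slices that FIF uses.

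Section 2 contains the definitions, statements and proofs. Section 3 discusses the results and their scope, and Section 4 concludes.

## 2. Method

### 2.1. Motivation

All variables have continuous marginal distributions, so $U=F_Y(Y)$ is uniform. A *slice* is an interval $J=(a,b]\subseteq(0,1]$, and a *slicing* is a finite partition $P$ of $(0,1]$ into slices. For a pair $(X_1,X_2)$, with primes denoting an independent copy, put
$$q(u,v)=\mathbb E\big[\operatorname{sgn}(X_1-X_1')\operatorname{sgn}(X_2-X_2')\mid U=u,\ U'=v\big].$$
The tau within a slice, the overall tau and the KIF score are
$$\tau(J)=\frac1{|J|^2}\iint_{J\times J}q,\qquad \tau=\tau((0,1]),\qquad \omega_P=\sum_{J\in P}|J|\,|\tau(J)-\tau|.$$
Let $P_g$ be the slicing into $g$ equal slices.

A small example shows what can go wrong. Let $\phi_1$ equal $1$ on $(0,\frac16]$ and $-1$ on $(\frac16,\frac13]$. Let $\phi_2$ equal $1$ on $(\frac12,\frac34]$ and $-1$ on $(\frac34,1]$. Both vanish elsewhere. Take $Y=U$ and $X_j=\phi_j(U)+V_j$, with $U,V_1,V_2$ independent and uniform on $(0,1)$. Then
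$$|J|^2\tau(J)=-2\int_J\phi_1\int_J\phi_2 .$$
This is nonzero only if $0<a<\frac13$ and $\frac12<b<1$. For $J=(s/g,(s+1)/g]$, that would require $s\geqslant1$ and $3s+1\leqslant g\leqslant2s+1$, which is impossible. So $\omega_{P_g}=0$ for every $g$. Yet cutting at $\frac16$ and $\frac34$ gives $\omega_P=\frac17$.

### 2.2. The fused filters

The FIF score of depth $G$ is $f_G=\sum_{g=3}^G\omega_{P_g}$, and [3] takes $G=\lceil\log n\rceil$.

For $K\geqslant3$, a slicing with $K$ slices is *balanced* if their lengths lie in $[1/(2K),2/K]$. This is Condition 1 of [3] with constants $1/2$ and $2$. Let $\Omega_K$ be the largest score of such a slicing.

A *fusion* is a probability measure $\mu$ on slicings, and its score is $f_\mu=\int\omega_P\,d\mu(P)$. It may depend on $n$, $K$ and the signal level, but not on the law or the data. FIF divided by $G-2$ is a fusion. The *shifted fusion* $\mu_K$ cuts at the points of $\lambda(\theta+\mathbb Z)$, where $\lambda$ and $\theta$ are independent and uniform on $[1/(4K),2/K]$ and $[0,1]$.

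We write
$$\psi(\delta)=\delta^2/\log(1/\delta),$$
and $\|x\|$ for the distance from $x$ to $\mathbb Z$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $c_0,\varepsilon_0$ are fixed, sufficiently small absolute constants.

### 2.3. Theoretical results

#### 2.3.1. Lemmas

The first two lemmas produce the examples.

**Lemma 1.** *Let $E_1,\ldots,E_m$ partition $(0,1]$ into sets of positive measure. Let $A_i,B_i$ be Lipschitz functions that vanish at $0$ and $1$, with $|A_i'|+|B_i'|\leqslant\mathbb I_{E_i}$ almost everywhere. Put $\kappa=2/35^2$. There is a law with $X_1,X_2$ independent and uniform on $(0,1)$ for which*
$$q(u,v)=-\frac\kappa2\sum_i\big(A_i'(u)B_i'(v)+B_i'(u)A_i'(v)\big).$$
*Hence $\tau=0$ and, for $J=(a,b]$,*
$$|J|^2\tau(J)=-\kappa\sum_i\big(A_i(b)-A_i(a)\big)\big(B_i(b)-B_i(a)\big).\tag{1}$$
*If $m=1$, then $X_1,X_2,U$ are pairwise independent.*

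**Proof.** Let $L_k$ be the Legendre polynomials on $[0,1]$, normalized by $L_k(1)=1$, so that $|L_k|\leqslant1$. Given $U=u\in E_i$, draw $(X_1,V)$ from the density
$$1+A_i'(u)L_2(x)L_2(y)-B_i'(u)L_3(x)L_3(y),$$
and put $X_2=\sum_{h<i}|E_h|+|E_i|V$. This density has uniform margins, and its average over $u\in E_i$ is 1. The independence claims follow.

If $u$ and $v$ lie in different sets $E_i$, the sign of $X_2-X_2'$ is fixed and that of $X_1-X_1'$ has mean zero. So $q(u,v)=0$.

For $u,v$ in the same set, use the antisymmetric form $[\phi,\chi]=\iint\operatorname{sgn}(x-y)\phi(x)\chi(y)\,dx\,dy$. We have $[L_k,1]=\int L_kL_1=0$ for $k=2,3$. Since $\int_0^xL_2=(L_3-L_1)/10$, we also have $[L_3,L_2]=1/35$. Expanding the product of the two densities gives the formula for $q$. ∎

**Lemma 2.** *Let $K\geqslant3$ and $0<\delta\leqslant c_0$. A law can be chosen at random so that $\mathbb E\,\omega_P\leqslant C\psi(\delta)$ for every fixed slicing $P$. In every outcome, $X_1,X_2$ are independent and uniform, $\Omega_K\geqslant\delta$, and $q(u,v)=0$ for $|u-v|<1/(2K)$.*

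**Proof.** Take cut points $a_i=(i+\theta_i)/K$, $1\leqslant i<K$, with $\theta_i$ independent and uniform on $[-\frac18,\frac18]$. They form a balanced slicing. Fix $M\geqslant1$ and put
$$w_k=2^{-k-3}/K,\qquad \beta=2^{-M-7},\qquad \chi_w(x)=\min\{w,(2w-|x|)_+\}.$$
For $1\leqslant s\leqslant(K-1)/2$ and $1\leqslant k\leqslant M$, define
$$A_{sk}(u)=\chi_{w_k}(u-a_{2s-1}),\qquad B_{sk}(u)=\chi_{w_{M+1-k}}(u-a_{2s}).$$
The derivatives of these functions are nonzero on disjoint sets. Lemma 1 therefore applies, with one set for each $(s,k)$ and one for the remainder.

The supports of $A_{sk}$ and $B_{sk}$ lie within $1/(4K)$ of $(2s-1)/K$ and $2s/K$, respectively. This gives the claim on $q$ and reduces (1) to
$$|J|^2\tau(J)=\kappa\sum_{s,k}A_{sk}(a)B_{sk}(b).\tag{2}$$
Now $w_kw_{M+1-k}=\beta/K^2$. There are at least $K/4$ slices $(a_{2s-1},a_{2s}]$, each of length at most $5/(4K)$. Hence $\Omega_K\geqslant\kappa M\beta/5$.

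In a fixed slicing $P$, only the slice containing $(2s-\frac12)/K$ can receive a term with index $s$, and only if its length is at least $1/(2K)$. The $a_i$ have densities at most $4K$, and $\int\chi_w=3w^2$. By independence,
$$\mathbb E\,\omega_P\leqslant\frac K2\cdot2K\cdot\kappa M\,(12K)^2\Big(\frac{\beta}{K^2}\Big)^2=144\kappa M\beta^2 .$$
Choose the largest $M$ with $\kappa M\beta/5\geqslant\delta$. Then $M\beta\asymp\delta$ and $M\asymp\log(1/\delta)$, so $M\beta^2\asymp\psi(\delta)$. ∎

For the opposite bounds, we recover the tau of a slice from the taus of nearby slices. Fix $J=(a,b]$ of length $\ell$, extend $q-\tau$ by zero outside the unit square, and put
$$H_J(x,y)=\ell^{-2}\iint_{(a+\ell x,\,b-\ell y]^2}(q-\tau),\qquad |x|,|y|\leqslant\tfrac14 .$$
Then $H_J(0,0)=\tau(J)-\tau$. Because $|q-\tau|\leqslant2$, the function $F=H_J$ is $C$-Lipschitz and satisfies
$$|F(x,y)-F(x,0)-F(0,y)+F(0,0)|\leqslant C|xy|.\tag{3}$$

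Let $\square=[-\frac18,\frac18]^2$. For $0<\varepsilon\leqslant\varepsilon_0$, let $M$ now be the largest integer with $M2^M\leqslant1/\varepsilon$, so that
$$2^M\varepsilon\asymp1/\log(1/\varepsilon).\tag{4}$$
Below, $(i,j)$ runs over $0\leqslant i,j\leqslant M$ with $i+j\in\{M,M+1\}$.

**Lemma 3.** *Let $F$ be $C$-Lipschitz on $\square$ and satisfy (3). Suppose that points $Z_{ij}=(x_{ij},y_{ij})\in\square$ satisfy $|x_{ij}|\leqslant C2^i\varepsilon$, $|y_{ij}|\leqslant C2^j\varepsilon$ and*
$$\sum_{i+j=M+1}\big(|x_{ij}-x_{i,j-1}|+|y_{ij}-y_{i-1,j}|\big)\leqslant C\varepsilon.\tag{5}$$
*Then $|F(0,0)|\leqslant C\varepsilon+\sum_{i,j}|F(Z_{ij})|$.*

**Proof.** Write $F(x,y)=F(0,0)+A(x)+B(y)+O(|xy|)$, where $A,B$ are Lipschitz and vanish at 0. Consider
$$\sum_{i+j=M}F(Z_{ij})-\sum_{i+j=M+1}F(Z_{ij}).$$
The sums have $M+1$ and $M$ terms, so the constants add up to $F(0,0)$. The terms in $A$ give
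$$A(x_{0M})+\sum_{i+j=M+1}\big(A(x_{i,j-1})-A(x_{ij})\big)=O(\varepsilon),$$
and likewise for $B$. The remainders total $O(M2^M\varepsilon^2)=O(\varepsilon)$. ∎

For FIF, the points $Z_{ij}$ must correspond to equal-quantile slices. The next lemma supplies the arithmetic.

**Lemma 4.** *Let $0<\varepsilon<\frac12$ and $Q\geqslant1$. Suppose that $\|kx\|>1/Q$ for all integers $1\leqslant k\leqslant1/\varepsilon$.*

*(a) There are integers $k_i\in(2^{i-1}Q,2^iQ]$, $i\geqslant0$, with $\sum_i\|k_ix\|\leqslant8\varepsilon$.*

*(b) Every closed interval of length $Q$ contains at least $\varepsilon Q/2$ integers $g$ with $\|gx\|\leqslant2\varepsilon$.*

**Proof.** Let $m_\nu/D_\nu$ be the continued fraction convergents of $x$. If $x$ is rational, let the last denominator be followed by $\infty$. We use the standard bounds $|D_\nu x-m_\nu|\leqslant1/D_{\nu+1}$ and $D_{\nu+2}\geqslant2D_\nu$ [9]. Let $D$ be the last denominator not exceeding $Q$. Then $\|Dx\|<1/Q$, so $D>1/\varepsilon$.

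(a) When $D_\nu\leqslant2^iQ<D_{\nu+1}$, let $k_i$ be the largest multiple of $D_\nu$ not exceeding $2^iQ$. Then $k_i>2^{i-1}Q$ and $\|k_ix\|\leqslant2^iQ/(D_\nu D_{\nu+1})$. The indices $i$ belonging to one $\nu$ contribute at most $2/D_\nu$. The total is at most $8/D$.

(b) For $D$ consecutive values of $g$, the points $gx$ modulo 1 can be matched, within distance $1/D$, to the points of a translate of the grid $D^{-1}\mathbb Z/\mathbb Z$. At least $\lfloor2\varepsilon D\rfloor\geqslant\varepsilon D$ grid points lie within $\varepsilon$ of 0. The interval contains $\lfloor Q/D\rfloor\geqslant Q/(2D)$ disjoint blocks of $D$ consecutive integers. ∎

Call $J=(a,b]$ *$\varepsilon$-regular* if $\|ka\|$ and $\|kb\|$ exceed $|J|/\varepsilon$ for all integers $1\leqslant k\leqslant1/\varepsilon$. Let $f(J)$ be the part of $f_{3K}$ contributed by slices whose midpoints lie in $J$.

**Lemma 5.** *If $\varepsilon\leqslant\varepsilon_0$ and $J$ is $\varepsilon$-regular with length $\ell\geqslant1/(2K)$, then*
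$$|\tau(J)-\tau|\leqslant C\varepsilon+C\varepsilon^{-1}\log(1/\varepsilon)\,f(J).$$

**Proof.** *Step 1: the slices form a lattice.* To integers $s,g$ attach the point $(x,y)=(s-ga,\ gb-s-1)$, and let $\Lambda$ be the set of these points. Then $g\ell=1+x+y$, and the slice $(s/g,(s+1)/g]$ equals $(a+x/g,\ b-y/g]$. On $\square$, define
$$F(x,y)=H_J\Big(\frac x{1+x+y},\frac y{1+x+y}\Big).$$
This function is $C$-Lipschitz. It also equals $H_J(\frac x{1+x},\frac y{1+y})+O(|xy|)$, so it satisfies (3).

Regularity gives $\ell<\varepsilon/2$ and $\min(a,1-b)>\ell$. Each point of $\Lambda\cap\square$ therefore represents a slice of some $P_g$ with $3\leqslant g\leqslant3K$. The endpoints of that slice are within $\ell/6$ of those of $J$. Hence
$$\ell\sum_{\Lambda\cap\square}|F|\leqslant\tfrac43f(J).\tag{6}$$

*Step 2: nearly horizontal and nearly vertical steps.* Apply Lemma 4(a) to $b$ with $Q=\varepsilon/\ell$. The set $\Lambda$ is invariant under translation by $(m-ka,\ kb-m)$ for integers $m,k$. In particular, it is invariant under vectors $v_i=(k_i\ell-e_i,\ e_i)$ with $\sum|e_i|\leqslant8\varepsilon$.

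Let $T_M$ be uniform on the real interval $[0,k_M)$. For $i=M-1,\ldots,0$, define $T_i\in[0,k_i)$ by division with remainder:
$$T_{i+1}=\alpha_ik_i+T_i,\qquad\alpha_i\in\{0,1,2,3\}.$$
Reduction modulo $k$ keeps a nonincreasing density on $[0,\infty)$ nonincreasing, and raises its supremum by at most $1/k$. So $T_i$ has density at most $\sum_{h\geqslant i}1/k_h\leqslant4/(2^iQ)$. Put
$$\xi_i=\sum_{h<i}(\alpha_h+1)v_h,\qquad S_i=\varepsilon+\ell\Big(T_i+\sum_{h<i}k_h\Big).$$
Since $\sum_{h<i}\alpha_hk_h=T_i-T_0$, we have $\xi_i=(S_i,0)+O(\varepsilon)$. The variable $S_i$ lies in $[2^{i-1}\varepsilon,2^{i+1}\varepsilon]$ and has density at most $4/(2^i\varepsilon)$. The second coordinate of the sequence $\xi_0,\ldots,\xi_M$ has total variation at most $32\varepsilon$.

Repeat this construction independently with $a$ in place of $b$ and the coordinates exchanged. It gives translations $\zeta_j=(0,S_j')+O(\varepsilon)$ of $\Lambda$ with the corresponding properties.

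*Step 3: averaging.* Apply Lemma 4(b) to $a$ and the interval $[1/\ell,1/\ell+Q]$. It shows that $\Lambda$ has at least $\varepsilon^2/(2\ell)$ points in $[-3\varepsilon,3\varepsilon]^2$. Choose $z$ uniformly among the points of $\Lambda$ in this square, independently of Step 2, and set
$$Z_{ij}=z+\xi_i+\zeta_j=(S_i,S_j')+O(\varepsilon).$$
These points lie in $\Lambda$, and by (4) they lie in $\square$ when $\varepsilon_0$ is small. The variation bounds give (5), so Lemma 3 applies.

For a fixed $z_0\in\Lambda$, conditioning on $\xi_i$ and $\zeta_j$ gives
$$\mathbb P(Z_{ij}=z_0)\leqslant\frac{2\ell}{\varepsilon^2}\,\mathbb P\big(|(S_i,S_j')-z_0|\leqslant C\varepsilon\big)\leqslant\frac{C\ell}{2^M\varepsilon^2}.$$
The ranges of the $S_i$ grow geometrically, so this probability is nonzero for at most $C$ indices $(i,j)$. Taking expectations in Lemma 3,
$$|F(0,0)|\leqslant C\varepsilon+\frac{C\ell}{2^M\varepsilon^2}\sum_{\Lambda\cap\square}|F|.$$
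Now use (4) and (6). ∎

#### 2.3.2. Theorems on the fused scores

**Theorem 1 (The signal kept by FIF).** *Let $K\geqslant3$.*

*(a) There are pairwise independent standard normal variables $X_1,X_2,Y$ with $\mathbb E[YX_1X_2]>0$ such that*
$$\Omega_K\geqslant cK^{-1/2}\qquad\text{and}\qquad\omega_{P_g}=0\ \text{ for every }g\geqslant1 .$$

*(b) If $CK^{-1/2}\leqslant\delta\leqslant c_0$ and $3K\leqslant G\leqslant\infty$, then*
$$cK\psi(\delta)\leqslant\inf\{f_G:\ \Omega_K\geqslant\delta\}\leqslant CK\psi(\delta),$$
*where the infimum is over laws with continuous margins.*

**Proof.** (a) For $K\geqslant12$, put $R=\lfloor\sqrt{K/3}\rfloor$, and let $\mathcal R$ be the set of fractions in $(0,1)$ with denominator at most $R$. They are at least $3/K$ from one another and from 0 and 1. For $K<12$, put $R=K$ and $\mathcal R=\{1/K\}$. In both cases $R\asymp\sqrt K$ and $|\mathcal R|\geqslant cR^2$, by the standard count of Farey fractions [9].

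Let $w=1/(8KR)$. For $\rho\in\mathcal R$, put $x_\rho=\rho+w$, and let $i_\rho$ be an integer nearest to $Kx_\rho$. Define
$$A(u)=\sum_{\rho}\big(w-|u-x_\rho|\big)_+,\qquad B(u)=\sum_\rho\Big(\frac1{8K}-\Big|u-\frac{i_\rho+1}K\Big|\Big)_+ .$$
The supports of these tents lie in $(0,1)$ and are at least $1/(4K)$ apart. Apply Lemma 1 with $m=1$.

If $g\leqslant4K$, a fraction $s/g$ different from $\rho$ is at distance at least $1/(4KR)=2w$ from $\rho$. Thus $A$ vanishes at every cut point of $P_g$. If $g>4K$, no slice of $P_g$ meets the supports of both $A$ and $B$. In either case (1) gives $\omega_{P_g}=0$.

Now move each cut point $i_\rho/K$ of $P_K$ to $x_\rho$. The new slices have lengths in $[1/(2K),3/(2K)]$. Each slice $J=(x_\rho,(i_\rho+1)/K]$ has $|J|^2\tau(J)=\kappa w/(8K)$. Therefore
$$\Omega_K\geqslant|\mathcal R|\,\kappa w/12\geqslant cK^{-1/2}.$$

Finally, apply the normal quantile function $\Phi^{-1}$ to $X_1,X_2,U$. This changes no score. By symmetry $\int\Phi^{-1}L_2=0$. The number $\lambda_4=\int\Phi^{-1}L_3$ is the fourth L-moment of the normal law, which is positive [10]. Hence
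$$\mathbb E[YX_1X_2]=-\lambda_4^2\int\Phi^{-1}B'=\lambda_4^2\int(\Phi^{-1})'B>0 .$$

(b) The laws of Lemma 2 have $\omega_{P_g}=0$ for $g>2K$. So $\mathbb Ef_\infty\leqslant CK\psi(\delta)$, which proves the upper bound.

For the lower bound, let $P$ be a balanced slicing with $K$ slices and $\omega_P\geqslant\delta$, and let $\varepsilon\leqslant\varepsilon_0$. A slice of $P$ that is not $\varepsilon$-regular lies within $4/(K\varepsilon k)$ of a fraction with denominator $k\leqslant1/\varepsilon$. Summing over these fractions, such slices have total length at most $8/(K\varepsilon^2)$.

For $J\in P$, let $\varepsilon_J$ be the first of $\varepsilon,2\varepsilon,4\varepsilon,\ldots$ that either exceeds $\varepsilon_0$ or makes $J$ regular. Then
$$\sum_{J\in P}|J|\,\varepsilon_J\leqslant\varepsilon+\sum_{h\geqslant0}2^{h+1}\varepsilon\cdot\frac8{K4^h\varepsilon^2}=\varepsilon+\frac{32}{K\varepsilon}.$$
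If $\varepsilon_J>\varepsilon_0$, then $|\tau(J)-\tau|\leqslant2\leqslant C\varepsilon_J$. Otherwise Lemma 5 applies with $\varepsilon_J$. Multiply by $|J|\leqslant2/K$ and sum, using $\sum_Jf(J)=f_{3K}$ and the monotonicity of $\varepsilon^{-1}\log(1/\varepsilon)$:
$$\delta\leqslant C\varepsilon+\frac C{K\varepsilon}+\frac{C\log(1/\varepsilon)}{K\varepsilon}\,f_{3K}.$$
Take $\varepsilon$ to be a small constant times $\delta$. When $K\delta^2$ is large enough, the first two terms total at most $\delta/2$. Hence $f_G\geqslant f_{3K}\geqslant cK\psi(\delta)$. ∎

**Theorem 2 (The best fusion).** *For $K\geqslant3$ and $0<\delta\leqslant c_0$,*
$$c\psi(\delta)\leqslant\sup_\mu\ \inf\{f_\mu:\ \Omega_K\geqslant\delta\}\leqslant C\psi(\delta).$$
*The shifted fusion $\mu_K$ achieves the lower bound. Moreover, if $\mu$ is supported on $N$ slicings, some law has $f_\mu=0$ and $\Omega_K\geqslant c\log(2N)/N$.*

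**Proof.** For any $\mu$, Lemma 2 gives $\mathbb Ef_\mu\leqslant C\psi(\delta)$. This proves the upper bound.

For the lower bound, apply Lemma 3 to $H_J$ with $Z_{ij}=(S_i,S_j')$. Here the variables $S_i,S_i'$ are all independent and uniform on $[2^i\varepsilon,2^{i+1}\varepsilon]$. The sum in (5) is zero. The $Z_{ij}$ are uniform on nonoverlapping rectangles in $[0,\frac18]^2$, each of area at least $2^M\varepsilon^2$. By (4),
$$|\tau(J)-\tau|\leqslant C\varepsilon+C\varepsilon^{-1}\log(1/\varepsilon)\iint_{[0,1/8]^2}|H_J|.$$
Averaging over the shift and the slice length gives, for any balanced slicing $P$ with $K$ slices,
$$f_{\mu_K}\geqslant\frac{4K}7\iint_{\frac1{4K}\leqslant b-a\leqslant\frac2K}|\tau((a,b])-\tau|\,da\,db\geqslant\frac27\sum_{J\in P}|J|\iint_{[0,1/8]^2}|H_J|,$$
where $a,b\in[0,1]$. Thus $\Omega_K\leqslant C\varepsilon+C\varepsilon^{-1}\log(1/\varepsilon)f_{\mu_K}$. Take $\varepsilon=c\delta$.

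For the last claim, use the construction of Lemma 2 with $4N\leqslant2^M<8N$. Delete each pair $A_{sk},B_{sk}$ that gives a nonzero term in (2) for a slice of one of the $N$ slicings. A given pair is deleted with probability at most
$$N(16Kw_k)(16Kw_{M+1-k})=256N\beta\leqslant\tfrac12 .$$
In some outcome at least half of the pairs remain. The resulting law has $f_\mu=0$ and $\Omega_K\geqslant\kappa M\beta/10$. ∎

#### 2.3.3. The sure screening property

Consider $n$ independent copies of $(X_1,\ldots,X_p,Y)$, sliced at sample quantiles. An observation belongs to $J$ if the rank of its response, divided by $n$, lies in $J$. Let $n_J$ be the number of these observations and $\widetilde\tau_J$ their sample tau, taken as 0 if $n_J<2$. With $\widetilde\tau$ the overall sample tau, put
$$\widetilde\omega_P=\sum_{J\in P}\frac{n_J}n|\widetilde\tau_J-\widetilde\tau|,\qquad\widetilde f_\mu=\int\widetilde\omega_P\,d\mu(P).$$
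The *maximum filter* uses the largest $\widetilde\omega_P$ over slicings with at most $K$ slices. As in [3], each filter returns the set $\widehat I$ of the $d=\lceil n/\log n\rceil$ pairs with the highest scores.

A fusion is *admissible* if, in each of its slicings, all slices have length at most $2/3$, and all but the first and last have length at least $2/n$. There is no other limit on the number of slices. We assume the following.

**Condition 1:** $\log p\asymp n^\eta$ for a fixed $\eta\in(0,1)$, and $3\leqslant K\leqslant(\log n)/3$.

**Condition 2:** the set $I$ of interactive pairs has at most $d$ elements, and every other pair has $\omega_P=0$ for all $P$.

**Condition 3:** every pair in $I$ has $\Omega_K\geqslant\delta$, where $\delta=\delta_n\in(0,c_0]$.

Both normalized FIF and $\mu_K$ are admissible for large $n$. A filter *succeeds* if $\mathbb P(I\subseteq\widehat I)\to1$ for all sequences of laws satisfying these conditions. It *fails* if this probability tends to 0 for one such sequence.

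Put $t_n=\sqrt{(\log p)/n}$. Let $\Delta$ be $1/n$ plus the Kolmogorov distance between the empirical law of $U_1,\ldots,U_n$ and the uniform law. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\Delta\leqslant C/\sqrt n$. We also use McDiarmid's inequality [11]: a function of $n$ independent variables, each of which can change it by at most $C/n$, deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2}$. Conditionally on the responses, it applies to every $\widetilde f_\mu$.

**Lemma 6.** *For a fixed pair and slice, the corresponding terms of $\widetilde\omega_P$ and $\omega_P$ have mean absolute difference at most $C/\sqrt n$. Under Condition 1, with probability tending to 1, $|\widetilde\omega_P-\omega_P|\leqslant Ct_n$ for all pairs and all slicings with at most $2\log n$ slices.*

**Proof.** Adding one observation to a subsample changes its size times its tau by at most 3. The sample slice differs from $\{i:U_i\in J\}$ by at most $2n\Delta$ observations. Using the latter set therefore changes each term by at most $C\Delta$.

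Given the size of that set, its observations are independent draws from the law conditional on $U\in J$. The usual variance bounds for a binomial variable and a bounded U-statistic [12] prove the first claim.

For the scores computed from the sets $\{i:U_i\in J\}$, McDiarmid's inequality applies unconditionally. Take a union bound over the at most $p^2n^{2\log n}$ choices of a pair and a slicing with cut points in $n^{-1}\mathbb Z$. For any other slicing, rounding the cut points down leaves $\widetilde\omega_P$ unchanged and moves $\omega_P$ by $O((\log n)/n)$. The second claim follows because $\log^2n=o(\log p)$. ∎

**Lemma 7.** *Assume Condition 1. Let $\mu$ be admissible, and put $\sigma_\mu=n^{-1}\int\sum_{J\in P}\sqrt{n_J}\,d\mu(P)$. If $X_j,X_k,Y$ are independent, then for large $n$*
$$\mathbb P\big(\widetilde f_\mu\geqslant c_1\max(\sigma_\mu,t_n)\big)\geqslant\tfrac14p^{-1/27},$$
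*where $c_1>0$ is an absolute constant.*

**Proof.** Under independence, $\mathbb E|\widetilde\tau_J|\geqslant c/\sqrt{n_J}$ for $n_J\geqslant2$. Indeed, this mean is positive for each size, and $\sqrt{n_J}\,\widetilde\tau_J$ has a nondegenerate normal limit [12]. So $\mathbb E\widetilde f_\mu\geqslant c\sigma_\mu-C/\sqrt n$. If $\sigma_\mu\geqslant t_n$, McDiarmid's inequality proves the claim.

Otherwise, take the margins uniform and consider the alternative density $1+t_nL_1(u)L_1(x_j)L_1(x_k)$. For this law, $q(u,v)=\frac{t_n}9(L_1(u)+L_1(v))$. Writing bars for sample means, we get for $n_J\geqslant2$
$$\mathbb E[\widetilde\tau_J-\widetilde\tau\mid U_1,\ldots,U_n]=\tfrac49t_n(\overline U_J-\overline U).$$
Each slicing has a cut point $b\in[\frac16,\frac56]$. Summing over the slices below $b$ gives
$$\sum_J\frac{n_J}n|\overline U_J-\overline U|\geqslant\frac{b(1-b)}2-C\Delta .$$
Slices with $n_J<2$ affect the score by $O(1/n)$. By Jensen's and McDiarmid's inequalities, the event $\{\widetilde f_\mu\geqslant ct_n\}$ has probability at least $\frac12$ under the alternative.

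Under independence, the likelihood ratio has second moment $(1+t_n^2/27)^n\leqslant p^{1/27}$. The Cauchy–Schwarz inequality completes the proof. ∎

**Theorem 3 (The sure screening thresholds).** *Assume Conditions 1–3.*

*(a) FIF succeeds if $\delta\geqslant CK^{-1/2}$ and fails if $\delta\leqslant cK^{-1/2}$.*

*(b) The shifted fusion succeeds if $\psi(\delta)\geqslant Ct_n$. Every admissible fusion fails if $\psi(\delta)\leqslant ct_n$.*

*(c) The maximum filter succeeds if $\delta\geqslant Ct_n$.*

**Proof.** *Success.* The three filters use slicings with at most $2\log n$ slices. By Lemma 6 and Condition 2, it suffices that the population score of each interactive pair exceed a large multiple of $t_n$. For (c) this is the assumption, and for (b) it follows from Theorem 2. For (a), Theorem 1 gives $f_G/(G-2)\geqslant c/(\log K\log n)$, which is much larger than $t_n$.

*Failure.* Let $X_3,\ldots,X_p$ be independent of one another and of $(X_1,X_2,Y)$. Only the pair $(1,2)$ can then be interactive. The scores of $(3,4),(5,6),\ldots$ are independent, because their conditional law given the responses does not depend on the responses. By Lemma 7, with probability tending to 1, more than $d$ of them reach $c_1\max(\sigma_\mu,t_n)$. It remains to keep the score of $(1,2)$ below this level.

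For (a), use the law of Theorem 1(a). By Lemma 6, its normalized FIF score is $O_{\mathbb P}((\log n)/\sqrt n)=o_{\mathbb P}(t_n)$.

For (b), define $\delta'$ by $\psi(\delta')=t_n$. Choose a law from Lemma 2 with $\Omega_K\geqslant\delta'$ and $f_\mu\leqslant Ct_n$. Fix a small $\gamma>0$. Independently with probability $1-\gamma$, replace $(X_1,X_2)$ by $(V,V)$, where $V$ is uniform on $(1,2)$ and independent of everything else. The kernel becomes $1-\gamma^2+\gamma^2q$. So the new law has
$$\tau=1-\gamma^2,\qquad\Omega_K\geqslant\gamma^2\delta',\qquad f_\mu\leqslant C\gamma^2t_n .$$

A slicing has at most $4K$ slices of length at least $1/(4K)$. By Lemma 6, these slices contribute at most $f_\mu+O_{\mathbb P}(K/\sqrt n)$ to $\widetilde f_\mu$.

For the shorter slices, condition on the responses and assume $\Delta<1/(8K)$, an event of probability tending to 1. The values $U_i$ within such a slice differ by less than $1/(2K)$. Hence $\widetilde\tau_J$ has conditional mean $\tau$ when $n_J\geqslant2$. Each sign product equals 1 with probability at least $1-\gamma^2$, and products with disjoint indices are conditionally independent. So $\widetilde\tau_J$ has conditional variance at most $C\gamma^2/n_J$. Since $\widetilde\tau-\tau=O_{\mathbb P}(n^{-1/2})$, McDiarmid's inequality bounds the contribution of these slices by $C\gamma\sigma_\mu+O_{\mathbb P}(n^{-1/2})$.

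Altogether,
$$\widetilde f_\mu\leqslant C\gamma\max(\sigma_\mu,t_n)+o_{\mathbb P}(t_n).$$
Choose $\gamma$ with $C\gamma\leqslant c_1/2$. For large $n$ we have $\psi(\gamma^2\delta')\geqslant\gamma^4t_n/2$. The law therefore satisfies Condition 3 whenever $\psi(\delta)\leqslant\gamma^4t_n/2$. ∎

#### 2.3.4. The maximum filter algorithm

Derumigny et al. [6] choose conditioning events by maximizing differences of conditional taus along a tree. Our score is additive over slices, so dynamic programming finds its exact maximum.

**Algorithm 1.** The maximum filter.

**Require:** the sample and $K$.

1. Sort the observations by response.
2. For each pair and all $0\leqslant s\leqslant t\leqslant n$, compute $W(s,t)=\frac{t-s}n|\widetilde\tau_{(s/n,t/n]}-\widetilde\tau|$ from cumulative sums of the sign products.
3. Set $V_1(t)=W(0,t)$ and $V_h(t)=\max_{s\leqslant t}\{V_{h-1}(s)+W(s,t)\}$ for $h=2,\ldots,K$.

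**Output:** the $d$ pairs with the largest $V_K(n)$.

The cost is $O(Kn^2)$ operations per pair.

## 3. Results and discussion

Table 1 collects the thresholds of Theorem 3.

**Table 1.** Signal levels for sure screening under Conditions 1–3.

| Filter | Order of $\delta$ | Range for $\delta=n^{-r}$, $r>0$ |
|---|---|---|
| FIF | $K^{-1/2}$ (necessary and sufficient) | none |
| Best admissible fusion | $\sqrt{t_n\log(1/t_n)}$ (necessary and sufficient) | $4r+\eta<1$ |
| Maximum filter | $t_n$ (sufficient) | $2r+\eta<1$ |

The two losses have different causes. The first is arithmetic: the cut points $s/g$ with $g$ of order $K$ leave gaps next to fractions with small denominators. Finer slicings fill these gaps, but their slices are too short to contain both ends of the signal. Shifting the slices removes this loss. The second loss comes from averaging, and no choice of weights removes it.

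These results do not contradict the theorem of [3], which assumes a large fused score. They show how far that assumption can be replaced by one on the best slicing.

Our setting is model-free, like the conditions of that theorem. We do not claim the lower bounds within the quadratic regression model of [3] with an independent error. Still, the pair in Theorem 1(a) is an interaction in the usual sense. Each feature is independent of the response, the least squares coefficient of $X_1X_2$ is positive, and the joint cumulant used by Reese et al. [13] is nonzero.

The constants have not been optimized, so Theorem 1(b) is informative only for large $K$. The example in Section 2.1 shows that the lost score can be as large as $1/7$ when $K=3$. We do not know whether the order $\log(2N)/N$ in Theorem 2 is sharp.

## 4. Conclusion

We have determined the worst-case order of the signal that fusion keeps from the best balanced slicing, for small signals and continuous margins. Equal-quantile fusion can lose a $K$-slice signal of order $K^{-1/2}$ entirely, and this order is sharp once the depth reaches $3K$. The best fixed average keeps order $\delta^2/\log(1/\delta)$ of a signal $\delta$. Under Conditions 1–3, this limits every admissible fusion to $4r+\eta<1$, while maximizing over slicings gives sure screening for $2r+\eta<1$.

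---

[1] Fan J., Lv J. Sure independence screening for ultrahigh dimensional feature space. Journal of the Royal Statistical Society, Series B. **70** (5), 849–911 (2008).

[2] Anzarmou Y., Mkhadri A., Oualkacha K. The Kendall interaction filter for variable interaction screening in ultra high dimensional classification problems. Journal of Applied Statistics. **50** (7), 1496–1514 (2023); arXiv:2010.06688.

[3] Chamlal H., Benzmane A., Ouaderhman T. Feature screening algorithm for high dimensional data. Mathematical Modeling and Computing. **10** (3), 703–711 (2023).

[4] Cook R. D., Zhang X. Fused estimators of the central subspace in sufficient dimension reduction. Journal of the American Statistical Association. **109** (506), 815–827 (2014).

[5] Mai Q., Zou H. The fused Kolmogorov filter: A nonparametric model-free screening method. The Annals of Statistics. **43** (4), 1471–1497 (2015).

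[6] Derumigny A., Fermanian J.-D., Min A. Testing for equality between conditional copulas given discretized conditioning events. Preprint arXiv:2008.09498 (2020).

[7] Smolyak S. A. Quadrature and interpolation formulas for tensor products of certain classes of functions. Soviet Mathematics Doklady. **4**, 240–243 (1963).

[8] Dũng D., Temlyakov V., Ullrich T. Hyperbolic Cross Approximation. Birkhäuser (2018).

[9] Hardy G. H., Wright E. M. An Introduction to the Theory of Numbers. 6th edition, Oxford University Press (2008).

[10] Hosking J. R. M. L-moments: analysis and estimation of distributions using linear combinations of order statistics. Journal of the Royal Statistical Society, Series B. **52** (1), 105–124 (1990).

[11] McDiarmid C. On the method of bounded differences. Surveys in Combinatorics, Cambridge University Press, 148–188 (1989).

[12] Hoeffding W. A class of statistics with asymptotically normal distribution. The Annals of Mathematical Statistics. **19** (3), 293–325 (1948).

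[13] Reese R., Dai X., Fu G. Strong sure screening of ultra-high dimensional data with interaction effects. Preprint arXiv:1801.07785 (2018).
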